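# A short proof of the oracle property of rank-based spline variable selection in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng et al. (2015) select variables in a varying coefficient model by minimizing the Wilcoxon loss over splines with a group SCAD penalty. We give a short proof of their main theorem, on selection consistency and the rate of convergence. The assumptions are theirs: a fixed number of bounded, conditionally centred covariates, a regular design and error density, a spline dimension with $K_n\log K_n/n\to0$, and a penalty level that tends to zero more slowly than the estimation error. One bound on the rank score and one contraction argument show that, with probability tending to one, every global minimizer is an oracle estimator. We also prove their asymptotic normality theorem. Its centre, the conditional mean of the fitted curves, exists only if the error has a finite moment of some positive order. We prove the theorem in that case, and with a nonrandom centre without any moment condition.

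**Keywords** Contraction mapping · Oracle property · Polynomial spline · Rank regression · SCAD

## 1 Introduction

In the varying coefficient model

$$Y=\mathbf X^T\beta(U)+\varepsilon, \tag{1}$$

the effect of each of $p$ covariates is an unknown function of a scalar index $U$. The error $\varepsilon$ has density $h$ and is independent of $(\mathbf X,U)$. Selecting variables means deciding which coefficient functions vanish identically.

For least squares, Huang et al. (2004) develop the spline theory of this model, and Wang et al. (2008) add a group version of the SCAD penalty of Fan and Li (2001). Noh et al. (2012) study selection under the quantile loss. Feng et al. (2015) combine splines and SCAD with the Wilcoxon dispersion of Jaeckel (1972). Their main result, Theorem 3, gives selection consistency and the rate of convergence. Their Theorem 4 adds the oracle limit distribution.

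Their argument compares values of the loss. It passes through a uniform quadratic approximation, an analysis of the unpenalized estimator, a preliminary rate, an improved rate, a perturbation argument for sparsity, and a comparison with the oracle. Quadratic approximation is delicate here. An $L_2$ ball of radius $\sqrt{K_n/n}$ contains splines of height about $K_n/\sqrt n$, and the assumptions allow this height to diverge.

Related results concern other estimators. Fan et al. (2014) and Sherwood and Wang (2016) establish oracle properties of local solutions under concave penalties. Wang et al. (2020) and Lin et al. (2025) treat penalized rank regression in linear models. Cattaneo et al. (2024) obtain uniform rates for unpenalized M-estimators. For general bases such as splines they assume $K_n^2/n\to0$ up to logarithms.

In this paper we work with the first-order condition. Each coordinate of the rank score is close to its population version over the whole parameter space (Lemma 1). The penalized estimator therefore solves a smooth equation with a ridge term and a small right-hand side. A contraction argument gives a solution near the truth, and convexity excludes all others (Lemma 2). The resulting inequality, (12) below, yields the rate, the sparsity and the oracle identity together.

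The ingredients have precedents. Reading the SCAD gradient as a ridge term is the idea behind the algorithm of Fan and Li (2001). Local inversion of estimating equations is classical (Foutz 1977), and Ravikumar et al. (2011) combine a fixed point in the maximum norm with uniqueness from convexity. The decay of inverses of band matrices is known from de Boor (1976) and Demko et al. (1984). Local support of the basis is also central to Cattaneo et al. (2024). Our contribution is to combine these ideas for the penalized pairwise loss. No result of Feng et al. (2015) is used.

Section 2 defines the estimator, Sect. 3 states the theorems, and Sect. 4 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The estimation procedure

Let $(U_i,\mathbf X_i,Y_i)$, $i\le n$, be independent observations from (1), with $U\in[0,1]$. The model does not change with $n$. We assume $\|\beta_l\|_{L_2}>0$ for $l\le s$ and $\beta_l\equiv0$ for $l>s$.

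Approximate $\beta_l$ in a spline space $\mathbb G_l$ of fixed degree and dimension $K_l$. The knots are equally spaced, as in Feng et al. (2015), or more generally have bounded mesh ratio. Put

$$K_n=\max_lK_l,\qquad K=\sum_lK_l,\qquad \rho_n=\max_l\inf_{g\in\mathbb G_l}\|\beta_l-g\|_\infty .$$

Let $\mathbf B(u)$ be the $p\times K$ matrix whose $l$th row holds the B-splines of $\mathbb G_l$ in block $l$ and zeros elsewhere. Choose $\gamma_0$ so that the components of $\mathbf B\gamma_0$ are best uniform approximations to those of $\beta$. In particular, $\gamma_0$ vanishes on the blocks $l>s$. With $\mathbf Z=\mathbf B(U)^T\mathbf X$ and $e(\gamma)=Y-\mathbf Z^T\gamma$, the rank loss is

$$L(\gamma)=n^{-2}\sum_{i<j}|e_i(\gamma)-e_j(\gamma)|. \tag{2}$$

### 2.2 The SCAD penalty

Fix $a>2$. The penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$. The estimator is $\bar\beta=\mathbf B\bar\gamma$, where $\bar\gamma$ is any measurable choice of global minimizer of

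$$PL(\gamma)=L(\gamma)+\sum_{l=1}^p p_{\lambda_n}\big(\|(\mathbf B\gamma)_l\|_{L_2}\big). \tag{3}$$

This is criterion (4) of Feng et al. (2015) divided by $n$. If no minimizer exists, set $\bar\gamma=0$.

## 3 Asymptotic properties

We use the conditions of Feng et al. (2015).

- **(C1)** The density of $U$ is bounded away from zero and infinity on $[0,1]$.
- **(C2)** $E(\mathbf X\mid U)=0$, and the eigenvalues of $E(\mathbf X\mathbf X^T\mid U)$ are uniformly bounded away from zero and infinity.
- **(C3)** $\mathbf X$ is bounded.
- **(C4)** $\max_lK_l/\min_lK_l$ is bounded.
- **(C5)** $h$ has finite Fisher information.

The tuning conditions are also theirs:

$$\frac{K_n\log K_n}{n}\to0,\qquad \rho_n\to0,\qquad \lambda_n\to0,\qquad \frac{\lambda_n}{\max\{\sqrt{K_n/n},\rho_n\}}\to\infty. \tag{4}$$

*Remark 1* Condition (C5) gives $\sup h\le\int|h'|<\infty$, and hence $\tau=\int h^2<\infty$. This is the only use we make of it.

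**Theorem 1** *Assume (C1)–(C5) and (4). With probability tending to one, (3) has a global minimizer. For any choice of it:*

*(i) $\bar\beta_l=0$ for all $l>s$ and $\bar\beta_l\ne0$ for all $l\le s$, with probability tending to one;*

*(ii) $\|\bar\beta_l-\beta_l\|_{L_2}=O_p(\max\{\sqrt{K_n/n},\rho_n\})$ for $l\le s$;*

*(iii) with probability tending to one, $\bar\gamma$ minimizes the unpenalized loss $L$ among vectors supported on the first $s$ blocks.*

Parts (i) and (ii) contain Theorem 3 of Feng et al. (2015). Part (iii) says that $\bar\beta$ is exactly an oracle estimator.

For the limit distribution, let the superscript $(1)$ denote restriction to the first $s$ components or blocks. Write $\mathscr X=\{(\mathbf X_i,U_i)\}_{i\le n}$ and

$$\mathbf V_n(u)=\frac1{12\tau^2}\,\mathbf B^{(1)}(u)\,\mathbf Q^{-1}\,\mathbf B^{(1)}(u)^T,\qquad \mathbf Q=\sum_i\mathbf Z_i^{(1)}\mathbf Z_i^{(1)T}. \tag{5}$$

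Feng et al. use the sandwich form $\mathbf V_n^*=(4\tau^2)^{-1}\mathbf B^{(1)}\mathbf Q^{-1}\Sigma_n\mathbf Q^{-1}\mathbf B^{(1)T}$, where

$$\Sigma_n=\operatorname{var}\Big[n^{-1}\sum_{i<j}(\mathbf Z_i^{(1)}-\mathbf Z_j^{(1)})\operatorname{sgn}\{e_i(\gamma_0)-e_j(\gamma_0)\}\,\Big|\,\mathscr X\Big].$$

They centre at the function $\breve\beta=E(\bar\beta\mid\mathscr X)$. We say that $\breve\beta$ *exists* if it is defined for all components and all $u$, that is, if $\bar\gamma$ is conditionally integrable.

**Theorem 2** *Assume (C1)–(C5), (4) and $s\ge1$, and fix $u\in[0,1]$.*

*(i) There are nonrandom splines $\beta^\circ$ with $\|\beta^\circ-\beta^{(1)}\|_\infty=O(\rho_n)$ such that*

$$\mathbf V_n(u)^{-1/2}\{\bar\beta^{(1)}(u)-\beta^\circ(u)\}\xrightarrow{d}N(0,\mathbf I_s).$$

*The same holds with $\mathbf V_n^*$ in place of $\mathbf V_n$.*

*(ii) The function $\breve\beta$ exists with probability tending to one if and only if $E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$. In that case both limits in (i) hold with $\breve\beta^{(1)}(u)$ in place of $\beta^\circ(u)$.*

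*Remark 2* Part (ii) gives Theorem 4 of Feng et al. (2015) whenever its centring function exists. Conditions (C1)–(C5) alone do not guarantee existence. The density proportional to $\{(2+|x|)\log^2(2+|x|)\}^{-1}$ has bounded $h'/h$ and no finite moment of positive order.

## 4 Discussion

The key inequality (12) bounds each spline coefficient separately. It therefore excludes the tall, narrow splines that obstruct an argument in $L_2$, and this is why $K_n\log K_n/n\to0$ suffices.

The theorems concern global minimizers, fixed $p$ and nonrandom $\lambda_n$. We do not address the convergence of a particular algorithm or the choice of $\lambda_n$ by BIC.

## Appendix: Proofs of Theorems

### Notation

The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is taken large. Write $\rho=\rho_n$, $\lambda=\lambda_n$ and

$$\theta=\sqrt{K/n},\qquad \eta=\rho+(K\log n/n)^{1/4}.$$

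Then $\eta\to0$ by (4), as one sees by treating $K\le\sqrt n$ and $K>\sqrt n$ separately.

Absolute values and inequalities of vectors and matrices are entrywise. On $\mathbb R^K$ we use $\|x\|_r=(K^{-1}\sum_k|x_k|^r)^{1/r}$ and $\|x\|_\infty=\max_k|x_k|$. Gradients are taken with respect to $\langle x,y\rangle=K^{-1}x^Ty$. A symmetric matrix with bounded absolute row sums is bounded as an operator in all these norms.

B-splines are nonnegative, sum to one within each block, have supports of length $O(1/K)$, and satisfy $\|\mathbf B\gamma\|_{L_r}\asymp\|\gamma\|_r$ (DeVore and Lorentz 1993, Chap. 5). Number all $K$ of them in order of the left endpoints of their supports. Under (C1)–(C4), the coordinates $Z_k$ of $\mathbf Z$ then satisfy

$$EZ_k=0,\qquad \sum_k|Z_k|\le C,\qquad E|Z_k|\le C/K,\qquad Z_jZ_k=0\ \text{ if }|j-k|>C. \tag{6}$$

The matrix $A=2\tau K\,E\mathbf Z\mathbf Z^T$ has bounded bandwidth and eigenvalues in $[c,C]$. Define symmetric matrices $R_l$ by $\langle\gamma,R_l\gamma\rangle=\|(\mathbf B\gamma)_l\|_{L_2}^2$. Each has bounded bandwidth, vanishes outside block $l$, and has eigenvalues in $[c,C]$ on that block.

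A prime on a random variable denotes an independent copy. Put $m(t)=E(|\varepsilon-\varepsilon'-t|-|\varepsilon-\varepsilon'|)$. This function is even and convex, with $m(0)=0$ and $m''=2q$, where $q(t)=\int h(x)h(x+t)\,dx$. Since $h\in L_2$, $q$ is continuous and $q\le q(0)=\tau$. Hence $c\min(|t|,t^2)\le m(t)\le\tau t^2$.

With $D=\mathbf Z^T\gamma-\mathbf X^T\beta(U)$, the population loss and its gradient are

$$M(\gamma)=\tfrac12Em(D-D'),\qquad \Psi(\gamma)=KE\{\mathbf Z\,m'(D-D')\}=-KE\{\mathbf Z\operatorname{sgn}(e-e')\}. \tag{7}$$

Thus $M(\gamma_0)\le C\rho^2$ and $\|\Psi(\gamma_0)\|_\infty\le C\rho$.

The Jacobian of $\Psi$ is $KE\{q(D-D')(\mathbf Z-\mathbf Z')(\mathbf Z-\mathbf Z')^T\}$, which becomes $A$ when $q$ is replaced by $\tau$. On the cube $\mathcal C=\{\|\gamma-\gamma_0\|_\infty\le\sqrt\eta\}$ we have $|D|\le C\sqrt\eta$. So there is a nonrandom $\omega\to0$ with

$$|\Psi(\gamma)-\Psi(\tilde\gamma)-A(\gamma-\tilde\gamma)|\le\omega T|\gamma-\tilde\gamma|,\qquad \gamma,\tilde\gamma\in\mathcal C. \tag{8}$$

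Here $T=KE\{|\mathbf Z-\mathbf Z'||\mathbf Z-\mathbf Z'|^T\}$ is symmetric and has bounded row sums by (6).

Finally, let $P$ be the law of one observation $O$ and $P_n$ the empirical law. We use two textbook facts from van der Vaart and Wellner (1996).

- **(E1)** Let $w$ be a fixed function and let $g$ range in a $v$-dimensional vector space of functions. For every probability $Q$ and $0<x<1$, the class $\mathcal F=\{w\operatorname{sgn}g\}$ is covered by $(C/x)^{Cv}$ balls of radius $x\|w\|_{L_2(Q)}$ in $L_2(Q)$ (Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).
- **(E2)** Consequently, for independent random signs $\sigma_i$, we have $E_\sigma\sup_{\mathcal F}|\sum_i\sigma_if(O_i)|\le C(vnP_nw^2)^{1/2}$ (Corollary 2.2.8).

All our classes have finite-dimensional Borel parametrizations, so their suprema are measurable after completion.

### Selection and rate

**Lemma 1** *There is a random vector $\zeta$ such that $|S-\Psi(\gamma)|\le\zeta$ for all $\gamma\in\mathbb R^K$ and all subgradients $S\in\partial L(\gamma)$. It satisfies $\max_kE\zeta_k^2\le C\theta^2$, and the event $G=\{\|\zeta\|_\infty\le\eta\}$ has $P(G^c)=O(n^{-b})$ for every $b$.*

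*Proof* Where $L$ is differentiable, its gradient is $S(\gamma)=-K(P_n\otimes P_n)\{\mathbf Z\operatorname{sgn}(e-e')\}$. Every subgradient is a convex combination of limits of nearby gradients, and $\Psi$ is continuous. So it suffices to bound $S(\gamma)-\Psi(\gamma)$. The identity

$$P_n\otimes P_n-P\otimes P=(P_n-P)\otimes P_n+P\otimes(P_n-P) \tag{9}$$

and (6) give $|S_k(\gamma)-\Psi_k(\gamma)|\le\zeta_k:=KV_k+CV_0$, where

$$V_k=\sup_{\gamma,t}\big|(P_n-P)\,Z_k\operatorname{sgn}\{e(\gamma)-t\}\big|,\qquad Z_0=1.$$

These classes have the form (E1) with $w=Z_k$. For $k=0$ we have $v\le K+2$. For $k\ge1$ we have $Pw^2\le C/K$ and $v\le C$, because $e(\gamma)$ involves only boundedly many coordinates of $\gamma$ on $\{Z_k\ne0\}$.

Apply symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1), then (E2) and the bounded differences inequality for the signs (McDiarmid 1989). For $0\le t\le1$,

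$$
\begin{aligned}
E\exp(tnV_k)&\le E\exp\{Ct(vnP_nw^2)^{1/2}+2t^2nP_nw^2\}\\
&\le E\exp(v+Ct^2nP_nw^2)\le\exp(v+Ct^2nPw^2).
\end{aligned}
$$

The last step uses independence and the boundedness of $w$. Put $t=x\theta$, and for $k=0$ take the $K$th root using Jensen's inequality. Each of the variables $\Xi=V_0,KV_1,\dots,KV_K$ then satisfies

$$E\exp(x\Xi/\theta)\le C\exp(Cx^2),\qquad 0\le x\le1/\theta. \tag{10}$$

The choice $x=1$ gives $E\Xi^2\le C\theta^2$. The choice $x=\sqrt{\log n}$ gives $P(G^c)\le n^{C}\exp(-c\eta\sqrt{\log n}/\theta)$. This is $O(n^{-b})$ because $\eta/(\theta\sqrt{\log n})\to\infty$. □

A *submodel* is a set $J$ with $\{1,\dots,s\}\subset J\subset\{1,\dots,p\}$. To solve an equation in $J$ means to set the blocks outside $J$ to zero and discard their equations.

**Lemma 2** *There is a nonrandom symmetric matrix $W\ge0$ with bounded row sums for which the following holds. Let $\Omega=\sum_l\mu_lR_l$ with all $\mu_l\ge0$, and let $\|z\|_\infty\le\eta$. In every submodel, the equation*

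$$\Psi(\gamma)+\Omega(\gamma-\gamma_0)=z \tag{11}$$

*has exactly one solution. It is interior to $\mathcal C$ and satisfies $|\gamma-\gamma_0|\le W|z|+C\rho\mathbf 1$. The matrix $W$, the constants and the threshold for $n$ do not depend on $\mu$ or $z$.*

*Proof* Let $\Lambda$ be diagonal, with entries $(1+\mu_l)^{-1/2}$ on block $l$. Then $\tilde A=\Lambda(A+\Omega)\Lambda$ has bounded bandwidth and eigenvalues in a fixed interval $[c,C_1]$. Expand

$$\tilde A^{-1}=C_1^{-1}\sum_{r\ge0}(I-\tilde A/C_1)^r.$$

The $r$th power has spectral norm at most $(1-c/C_1)^r$, and its $(j,k)$ entry vanishes if $|j-k|>Cr$. Since the entries of $\Lambda$ are at most one, $|(A+\Omega)^{-1}|\le W_0:=(C\kappa^{|j-k|})_{j,k}$ for a fixed $\kappa<1$.

The solutions of (11) are the fixed points of

$$\Phi(\gamma)=\gamma_0+(A+\Omega)^{-1}\{z+A(\gamma-\gamma_0)-\Psi(\gamma)\}.$$

For $\gamma,\tilde\gamma\in\mathcal C$, (8) and the bound on $\Psi(\gamma_0)$ give

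$$|\Phi(\gamma)-\Phi(\tilde\gamma)|\le\omega W_0T|\gamma-\tilde\gamma|,\qquad |\Phi(\gamma_0)-\gamma_0|\le W_0(|z|+C\rho\mathbf 1)\le C\eta\mathbf 1.$$

So $\Phi$ is a contraction of $\mathcal C$ into itself in the maximum norm. Iterating from $\gamma_0$ gives the stated bound for its fixed point, with $W=\sum_{r\ge0}(\omega W_0T)^rW_0$. The fixed point is interior because $C\eta<\sqrt\eta$.

Equation (11) says that the gradient of a convex function vanishes, so its solutions form a convex set. This set meets $\mathcal C$ in a single point, which is interior. Hence it contains no other point.

In a submodel, apply the same argument to principal submatrices, keeping the original indices. □

**Proof of Theorem 1** We work on $G$.

*Step 1: the relevant components are large.* Put $y=E|D|$. Since $ED'=0$, Jensen's inequality gives $2M(\gamma)\ge Em(D)\ge m(y)$. For a unit vector $b\in\mathbb R^p$, (C2) and (C3) give $E(|\mathbf X^Tb|\mid U)\ge cE\{(\mathbf X^Tb)^2\mid U\}\ge c$. Hence $\|\gamma-\gamma_0\|_1\le C(y+\rho)$. Integrating Lemma 1 along a segment gives

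$$L(\gamma)-L(\gamma_0)\ge M(\gamma)-M(\gamma_0)-\eta\|\gamma-\gamma_0\|_1.$$

Since $0\le p_\lambda\le C\lambda^2$, every $\gamma$ with $PL(\gamma)\le PL(\gamma_0)$ satisfies

$$\min(y,y^2)\le C(\eta y+\eta^2+\lambda^2).$$

Thus $\|\gamma-\gamma_0\|_1=o(1)$ uniformly on this level set. So minimizers exist, and each has $\|\bar\beta_l\|_{L_2}\ge\|\beta_l\|_{L_1}-o(1)>a\lambda$ for $l\le s$.

*Step 2: the rate.* By Step 1, $J=\{l:\bar\beta_l\ne0\}$ is a submodel. Within it the penalty is differentiable at $\bar\gamma$, with gradient $\Omega\bar\gamma$, where

$$\Omega=\sum_{l\in J}\mu_lR_l,\qquad \mu_l=p_\lambda'(\|\bar\beta_l\|_{L_2})/\|\bar\beta_l\|_{L_2}.$$

Step 1 gives $\mu_l=0$ for $l\le s$, so $\Omega\gamma_0=0$. The first-order condition provides $S\in\partial L(\bar\gamma)$ with $S+\Omega(\bar\gamma-\gamma_0)=0$ on the blocks in $J$. This is (11) with $z=\Psi(\bar\gamma)-S$. Lemmas 1 and 2 give

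$$|\bar\gamma-\gamma_0|\le W\zeta+C\rho\mathbf 1. \tag{12}$$

Hence $\|\bar\gamma-\gamma_0\|_2\le Cr_n$, where $r_n=\|\zeta\|_2+\rho=O_p(\theta+\rho)$. This proves (ii).

*Step 3: sparsity.* Let $G_1=G\cap\{r_n\le c_0\lambda\}$ for a small constant $c_0$. By (4) and Markov's inequality,

$$P(G\setminus G_1)\le C\theta^2/\lambda^2\to0. \tag{13}$$

Suppose that $G_1$ occurs and that $J$ contains some $l>s$. Then $\|\bar\beta_l\|_{L_2}\le Cr_n<\lambda$, so $\mu_l\|\bar\beta_l\|_{L_2}=\lambda$. Using (8) for the last inequality,

$$c\lambda\le\|\mu_lR_l\bar\gamma\|_2\le\|S\|_2\le\|\zeta\|_2+\|\Psi(\bar\gamma)\|_2\le Cr_n.$$

This is impossible if $c_0$ is small. So $J=\{1,\dots,s\}$ on $G_1$, which proves (i). Then $\Omega=0$ and $S$ vanishes on the first $s$ blocks. Since $L$ is convex, (iii) follows. □

### The limit distribution

Let $H$ be the distribution function of $\varepsilon$. Put $\psi=2H-1$ and $\xi=KP_n\{\mathbf Z\psi(\varepsilon)\}$. Since $\psi(\varepsilon)$ is uniform on $[-1,1]$, we have $E(\xi\mid\mathscr X)=0$ and $E\xi_k^2\le C\theta^2$.

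We need one more maximal inequality. Let a class have a bounded envelope $w$ and covering numbers as in (E1). If $Pf^2<\delta^2Pw^2$ for all its members, where $0<\delta<1$, then Theorem 2.1 of van der Vaart and Wellner (2011) gives

$$E\sup_f|(P_n-P)f|\le C\Big\{\delta\sqrt{v\log(2/\delta)Pw^2/n}+v\log(2/\delta)/n\Big\}. \tag{14}$$

**Lemma 3** *There is a random vector $\zeta^*$ with $\max_kE\zeta_k^*=o(\theta)$ such that $|S-\Psi(\gamma)+\xi|\le\zeta^*$ for all $\gamma$ interior to $\mathcal C$ and all $S\in\partial L(\gamma)$.*

*Proof* As in Lemma 1, it suffices to treat $S(\gamma)$. Let $S^0=-K(P_n\otimes P_n)\{\mathbf Z\operatorname{sgn}(\varepsilon-\varepsilon')\}$, whose population version is zero. By (9),

$$|S_k(\gamma)-\Psi_k(\gamma)-S_k^0|\le KV_k^*+CV_0^*,$$

where $V_k^*$ is the supremum of $|(P_n-P)f|$ over the functions

$$f=Z_k[\operatorname{sgn}\{e(\gamma)-t\}-\operatorname{sgn}(\varepsilon-\tilde t)],\qquad \gamma\in\mathcal C,\quad |t-\tilde t|\le C\sqrt\eta.$$

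These are differences of members of two classes of type (E1), so they have covering numbers of the same form. The bracket vanishes unless $|\varepsilon-\tilde t|\le C\sqrt\eta$. That event is independent of $\mathbf Z$ and has probability at most $C\eta^{1/4}$, because $h\in L_2$. Apply (14) with $w=2|Z_k|$ and $\delta=C\eta^{1/8}\ge\theta$ to obtain

$$KEV_k^*+EV_0^*\le C\big\{\theta\delta\sqrt{\log(2/\delta)}+\theta^2\log(2/\delta)\big\}=o(\theta).$$

Finally, $S_k^0+\xi_k=KP_n[Z_k\{\psi(\varepsilon)-\psi_n(\varepsilon)\}]$, where $\psi_n(t)=P_n\operatorname{sgn}(t-\varepsilon)$. The $\mathbf Z_i$ are centred and independent of the errors, and $E\{\psi(\varepsilon_1)-\psi_n(\varepsilon_1)\}^2\le C/n$. Hence $E(S_k^0+\xi_k)^2\le C\theta^2/n$. □

Let $\Gamma=E\mathbf Z\mathbf Z^T$, and let $\hat\Gamma=n^{-2}\sum_{i<j}(\mathbf Z_i-\mathbf Z_j)(\mathbf Z_i-\mathbf Z_j)^T$ be the sample covariance. By Bernstein's inequality, each entry of the band matrix $K(P_n\mathbf Z\mathbf Z^T-\Gamma)$ exceeds $\eta$ in absolute value with probability at most $2\exp(-c\eta^2/\theta^2)$. Also $KE\sum_k(P_nZ_k)^2\le C\theta^2$. Hence, in spectral norm,

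$$K(P_n\mathbf Z\mathbf Z^T-\Gamma)=o_p(1),\qquad K(\hat\Gamma-\Gamma)=o_p(1). \tag{15}$$

So for small $c$, the design event $\mathcal D$ on which all eigenvalues of $K\hat\Gamma$ exceed $c$ has probability tending to one.

The next lemma is needed only for centring at $\breve\beta$.

**Lemma 4** *If $E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$, then $E(\|\bar\gamma\|_\infty^2;\mathcal D)\le n^C$. Conversely, if $E(\|\bar\gamma\|_\infty\mid\mathscr X)<\infty$ at some design in $\mathcal D$, then $E|\varepsilon|^\alpha<\infty$ for $0<\alpha<1/n$.*

*Proof* On $\mathcal D$, dividing $\gamma^T\hat\Gamma\gamma$ by $\max_{i,j}|(\mathbf Z_i-\mathbf Z_j)^T\gamma|\le C\|\gamma\|_\infty$ shows that

$$n^{-2}\sum_{i<j}|(\mathbf Z_i-\mathbf Z_j)^T\gamma|\ge c\|\gamma\|_\infty/K.$$

In particular, minimizers exist on $\mathcal D$. Fix an integer $\nu>2/\alpha$, and let $Y^*$ be the $\nu$th largest $|Y_i|$. All but at most $\nu n$ pairs have $|Y_i-Y_j|\le2Y^*$. The inequality $|y-z|-|y|\ge|z|-2\min(|y|,|z|)$ therefore gives

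$$0\ge L(\bar\gamma)-L(0)\ge(c/K-C\nu/n)\|\bar\gamma\|_\infty-2Y^*.$$

Thus $\|\bar\gamma\|_\infty\le CKY^*$. The first claim follows from $P(Y^*>t)\le(Cnt^{-\alpha})^\nu$.

For the converse, fix the design. Let $w_i$ be the first coordinate of $\mathbf Z_i$ minus the sample median of that coordinate, with an overall sign chosen so that some $w_i>0$. Let $I$ index the $\lfloor n/2\rfloor$ largest $w_i$, and let $\chi$ be its indicator vector. The right derivative of $\sum_{i<j}|\chi_i-\chi_j-x(w_i-w_j)|$ at $x=0$ is at most

$$(|I|-1-|I^c|)\sum_{i\in I}|w_i|+(|I^c|-1-|I|)\sum_{i\notin I}|w_i|<0.$$

So $\gamma=0$ does not minimize $L$ when the response vector is $\chi$.

The loss is jointly continuous and absolutely homogeneous in the responses and $\gamma$, and the penalty is bounded. Hence there is $\delta\in(0,1)$ such that, for large $|t|$,

$$\max_i|\varepsilon_i-t\chi_i|\le\delta|t|\quad\Longrightarrow\quad\|\bar\gamma\|_\infty\ge\delta|t|.$$

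For large $|t|$, the event on the left has probability at least $\frac12P(|\varepsilon-t|\le\delta|t|)^n$. Markov's inequality gives $P(|\varepsilon-t|\le\delta|t|)=O(|t|^{-1/n})$. Summing over $t=\pm(1+\delta)^j$ proves the claim. □

**Proof of Theorem 2** All vectors and matrices are now restricted to the first $s$ blocks.

*(i)* Let $\gamma^\circ$ solve (11) in this submodel with $\Omega=0$ and $z=0$. Then $\|\gamma^\circ-\gamma_0\|_\infty\le C\rho$. Put $\beta^\circ=\mathbf B\gamma^\circ$ and $d=\bar\gamma-\gamma^\circ$. On $G_1$ we have $S=0$, so Lemma 3 and (8) give

$$|d-A^{-1}\xi|\le W_0(\zeta^*+\omega T|d|).$$

Take expectations on $G_1$, where $d$ is bounded, and maximize over coordinates. Since $\omega\to0$, we first get $\max_kE(|d_k|;G_1)\le C\theta$, and then

$$\max_kE\{|(d-A^{-1}\xi)_k|;G_1\}=o(\theta). \tag{16}$$

The rows of $\mathbf B(u)$ are probability vectors, so

$$\bar\beta(u)-\beta^\circ(u)=\mathbf B(u)A^{-1}\xi+o_p(\theta).$$

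The leading term is a sum of independent centred vectors, each bounded by $CK/n=o(\theta)$. Its covariance is $\mathbf V^\circ=(12\tau^2n)^{-1}\mathbf B(u)\Gamma^{-1}\mathbf B(u)^T$. The eigenvalues of $\mathbf V^\circ$ are of exact order $\theta^2$, because $\mathbf B(u)\mathbf B(u)^T$ is diagonal with entries in $[c,1]$. Lindeberg's theorem gives the limit with $\mathbf V^\circ$, and (15) gives $\mathbf V_n=\mathbf V^\circ+o_p(\theta^2)$.

For $\mathbf V_n^*$, project the sum defining $\Sigma_n$ on a vector $b$. With $\varepsilon_i$ in place of $e_i(\gamma_0)$, it is a linear rank statistic with conditional variance $(n+1)b^T\hat\Gamma b/3$. Given $\mathscr X$, this replacement alters each summand with probability $O(\rho)$, and each summand depends on fewer than $2n$ others. So the difference of the two sums has conditional variance at most $C\rho n\,b^T\hat\Gamma b$. Hence $b^T\Sigma_nb=\{1+o(1)\}nb^T\hat\Gamma b/3$ uniformly in $b$. By (15), $\mathbf V_n^*=\mathbf V^\circ+o_p(\theta^2)$.

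*(ii)* Lemma 4 gives the equivalence. Assume the moment condition. By the Cauchy–Schwarz inequality, (12), (13) and Lemmas 1 and 4, the following hold uniformly in $k$:

$$
\begin{aligned}
E(|d_k|;G\setminus G_1)&\le C\theta^2/\lambda+C\rho\theta^2/\lambda^2=o(\theta),\\
E(|d_k|;\mathcal D\setminus G)&\le n^CP(G^c)^{1/2}=o(\theta),\\
E\{|(A^{-1}\xi)_k|;G_1^c\}&\le C\theta P(G_1^c)^{1/2}=o(\theta).
\end{aligned}
$$

So (16) holds with $\mathcal D$ in place of $G_1$. The event $\mathcal D$ is determined by $\mathscr X$, and $E(\xi\mid\mathscr X)=0$. Conditioning on $\mathscr X$ therefore gives $\breve\beta(u)-\beta^\circ(u)=o_p(\theta)$, and the result follows from (i). □
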